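# Exact Superefficiency in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A blind separation procedure is called superefficient when the covariance of two recovered signals is of smaller order than their squared errors. Amari gave the orders $1/t^2$ for batch estimation from $t$ examples and $\eta^2$ for on-line learning with rate $\eta$, under a centering condition on the nonlinearities. The present paper constructs procedures for which this covariance is exactly zero, at finite sample size and at a fixed learning rate. Neither the centering condition nor symmetry of the sources is needed.

The on-line procedure follows the natural gradient algorithm within $o(\eta)$ in mean square and has bounded storage. Under a mild condition on the characteristic functions of the sources, the batch procedure follows the usual estimator within $o(1/t)$, and a variant attains the Cramér–Rao bound without knowledge of the densities. An example shows that, for skewed sources, the centering condition alone does not make the usual estimator superefficient.

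**Index Terms**—Blind source separation, decorrelation, estimating function, independent component analysis, on-line learning, superefficiency.

## I. INTRODUCTION

Many methods for recovering independent sources from linear mixtures solve an estimating equation, either in batch [3], [13] or by natural (relative) gradient learning [4], [7]. Their mean square errors are of order $1/t$ for $t$ examples and of order $\eta$ for a constant learning rate $\eta$. Amari [2] asked how large the covariance of two different outputs is. His main result gives the orders $1/t^2$ and $\eta^2$ when the nonlinearities have mean zero under the source distributions. Zhang et al. [18] carried this superefficiency over to blind deconvolution.

Later work has mainly concerned first-order efficiency. Chen and Bickel [9] attain the semiparametric bound by estimating the score functions, Hallin and Mehta [10] treat asymmetric sources by ranks, and Starck [15] uses characteristic functions. There are also general methods of bias reduction for smooth functionals [8], [12] and for stochastic approximation [1]. These do not settle the question of the output covariance, which is quadratic in the estimator and need not vanish even for an unbiased one. Prewhitening removes the correlation only on the training sample, and it generally costs efficiency [6]. To our knowledge, the orders in [2] have not been improved for general sources.

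The present paper shows that the output covariance can be made exactly zero, for all independent sources with finite moments, while the first-order accuracy of batch estimation and of on-line learning is retained under the conditions stated below. It also shows that the calculation in [2] omits a bias term, which can be of order $1/t$ for skewed sources.

The construction has two parts. The first multiplies a one-step estimator by a triangular matrix whose rows are independent unbiased estimates of a division-free Gram–Schmidt transformation. This gives exactness. The second uses polynomial identities satisfied by every mixture of independent sources to avoid the loss of efficiency that whitening would cause.

Several ingredients are known. Unbiased estimation of polynomials of means goes back to Halmos [11], and its use on independent blocks around a pilot estimate is as in Koltchinskii and Li [12]. One-step estimation and projection of influence functions are standard [5]. The identities come from Yeredor's joint diagonalization of Hessians of the log characteristic function [17], whose optimal weighting is studied in [14].

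## II. THE PROBLEM AND THE MAIN RESULTS

We observe $x(\tau)=As(\tau)$, $\tau=1,2,\dots$, where $A$ is an unknown nonsingular $n\times n$ matrix and the $s(\tau)$ are independent copies of a vector $s$. The components $s_a$ are independent, with mean $0$, variances $\sigma_a^2>0$, and finite moments of all orders. We call this family of distributions *the model* and put $W=A^{-1}$. Matrices carry the Frobenius norm, and linear operators on matrices carry the induced norm.

Let $\widetilde W_t$ be computed from the first $t$ observations, and let $y=\widetilde W_t\,x(t+1)$. As in [2], the quantity of interest is
$$V^t_{ab}=E[y_ay_b],\qquad a\ne b,$$
where the expectation is over all the observations. In terms of the relative error $X=\widetilde W_tA-I$,
$$V^t_{ab}=\sigma_b^2E[X_{ab}]+\sigma_a^2E[X_{ba}]+\sum_c\sigma_c^2E[X_{ac}X_{bc}].\tag{2.1}$$

Fix $C^2$ functions $\varphi_a$ that are polynomially bounded together with their first two derivatives, and put
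$$F_{ab}(y)=\varphi_a(y_a)y_b-\delta_{ab}.$$
The analysis of [2] is local. To make this precise, fix a nonsingular $W_0$ and $0<\rho<1$, and let
$$\mathcal W=\{W':\|W'W_0^{-1}-I\|\le\rho\}.$$
The *usual batch estimator* $W_t$ is a measurable minimizer of $\|\sum_{\tau\le t}F(W'x(\tau))\|$ over $\mathcal W$. The *usual on-line estimator* is
$$W_t=\mathrm{proj}\big[W_{t-1}-\eta F(W_{t-1}x(t))W_{t-1}\big],\tag{2.2}$$
where proj is the projection onto $\mathcal W$ in the norm $\|\cdot\,W_0^{-1}\|$.

Put $k_a=E[\varphi_a'(s_a)]$ and $\nu_a=E[\varphi_a'(s_a)s_a^2]$, and define the symmetric operator $K$ by
$$(KX)_{aa}=(1+\nu_a)X_{aa},\qquad (KX)_{ab}=k_a\sigma_b^2X_{ab}+X_{ba}\quad(a\neq b).\tag{2.3}$$
Statements about accuracy use the following assumption. Statements about exactness do not.

*Assumption R:* The sources are scaled so that $E[\varphi_a(s_a)s_a]=1$. The operator $K$ is invertible, and in the on-line case it is positive definite, which is the usual stability condition. Moreover, $\|WW_0^{-1}-I\|\le\rho/2$ and $\rho\le\rho_0$. The constant $\rho_0>0$ is chosen in Appendix A and depends only on the $\varphi_a$ and the source distributions.

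Under this assumption, Taylor's formula gives $E[F((I+X)s)]=KX+O(\|X\|^2)$ for bounded $X$. The standardized estimating function of [2] is $F^*=K^{-1}F$. For $a\ne b$,
$$F^*_{ab}(s)=\frac{k_b\sigma_a^2\varphi_a(s_a)s_b-\varphi_b(s_b)s_a}{k_ak_b\sigma_a^2\sigma_b^2-1}.\tag{2.4}$$

The main result of [2] states that the usual estimators have $V^t_{ab}=O(1/t^2)$ and $V^t_{ab}=O(\eta^2)$ under *Condition A*: $E[\varphi_a(s_a)]=0$ for all $a$. We do not assume Condition A. The next condition is used only to identify the constant in the batch mean square error.

*Condition B:* No characteristic function $\kappa_a(\omega)=E[e^{\mathrm i\omega s_a}]$ has a real zero of infinite order.

It holds for every source with an exponential moment, since $\kappa_a$ is then analytic. It also holds for every infinitely divisible source, since $\kappa_a$ then has no zeros.

**Main Result:** There are nonrandomized batch and on-line procedures $\widetilde W_t$, and constants $t_0,\eta_0$ depending only on $n$, with the following properties.

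1. For every distribution in the model,
$$V^t_{ab}=0\qquad(a\ne b).$$
In batch estimation this holds for every $t\ge t_0$. In on-line learning it holds for every $\eta\le\eta_0$, at every time after a fixed start-up period of $O(\eta^{-1}\log(1/\eta))$ steps.
2. Under Assumption R, the batch procedure has $E\|\widetilde W_t-W\|^2=O(1/t)$. If, in addition, Condition B holds or the $\varphi_a$ are polynomials, then $E\|\widetilde W_t-W_t\|^2=o(1/t)$.
3. Under Assumption R and Condition B, a variant that also satisfies 1 attains the Cramér–Rao bound for every $X_{ab}$, $a\ne b$, when the sources have finite Fisher information.
4. Under Assumption R, the on-line procedure has $E\|\widetilde W_t-W_t\|^2=o(\eta)$, uniformly for large $t$. Its storage and work per step depend only on $n$.

Property 1 is meaningful only together with the others, because random changes of sign would give it trivially. It concerns the covariance defined in [2]. We do not claim that the outputs are independent, or that the last sum in (2.1) vanishes separately.

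## III. ERROR ANALYSIS BY BLOCKS

Write $\|\cdot\|_p$ for the $L^p$ norm. For martingale differences $Y_\tau$ and $p\ge2$, Burkholder's and Minkowski's inequalities give
$$\Big\|\sum_\tau Y_\tau\Big\|_p\le c_p\Big(\sum_\tau\|Y_\tau\|_p^2\Big)^{1/2}.\tag{3.1}$$
We first record the familiar expansions of the usual estimators. The proof is in Appendix A.

**Lemma 1:** Suppose Assumption R holds, and let $p<\infty$. The batch estimator satisfies
$$\Big\|W_tA-I+\frac1t\sum_{\tau\le t}F^*(s(\tau))\Big\|_p=O(1/t),\tag{3.2}$$
and it solves $\sum_{\tau\le t} F(W_tx(\tau))=0$ with probability $1-O(t^{-p})$. Uniformly in $t\ge t_\eta=\eta^{-1}\log^2(1/\eta)$, the on-line estimator satisfies $\|W_tA-I\|_p=O(\sqrt\eta)$ and
$$\Big\|W_tA-I+\eta\sum_{\tau\le t}(1-\eta K)^{t-\tau}F(s(\tau))\Big\|_2=O(\eta).\tag{3.3}$$

Our procedures use a block length $m\to\infty$ and the number $J=\lceil\log m\rceil$. We write $Y=O_*(\epsilon)$ if $\|Y\|_p=O(m^\delta\epsilon)$ for all $p<\infty$ and all $\delta>0$. Such bounds multiply, by Hölder's inequality, and they absorb powers of $J$.

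Let $W_{\rm p}\in\mathcal W$ be a pilot estimate computed from earlier data. The later observations are transformed to
$$z(\tau)=W_{\rm p}x(\tau)=(I+\Delta)s(\tau).$$
In Sections III–V, every order estimate presupposes Assumption R and $\Delta=O_*(m^{-1/2})$. Unbiasedness and exactness statements hold throughout the model.

The later observations are divided, in order, into

- two *calibration blocks* of length $m$;
- $r$ *auxiliary blocks* of length $m$, where $r$ will depend only on $n$;
- a *main block* of length $N\ge m$.

A number or function is called *calibrated* if it is computed from the data up to the end of the calibration blocks. Conditional expectation given those data is denoted by $E_0$. The symbols $s,z$ without a time index refer to a fresh observation. For fixed block lengths, every statistic below is bounded by a polynomial in the data, so all expectations exist.

On the first calibration block, average $z_a^2$, $\varphi_a'(z_a)$ and $\varphi_a'(z_a)z_a^2$, and substitute the results in (2.3) to obtain $\widehat K$. Replace $\widehat K$ by the identity if the modulus of some eigenvalue lies outside $[1/J,J]$. In the on-line case, do so also if some eigenvalue is negative. Let $\lambda_a$ be the larger of $1/J$ and the average of $z_a^2$. Put
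$$\Lambda=\mathrm{diag}(\lambda_a),\qquad \widehat F=\widehat K^{-1}F,\qquad C=E_0[zz^\top].$$
By (3.1), the averages have errors $O_*(m^{-1/2})$. By Markov's inequality, the replacements therefore occur with probability smaller than any power of $1/m$. Hence
$$\lambda_a^{\pm1}-\sigma_a^{\pm2},\qquad \widehat K^{\pm1}-K^{\pm1},\qquad C-\Lambda\qquad\text{are all }O_*(m^{-1/2}).\tag{3.4}$$

Let $q$ depend on calibrated quantities and on the unknown distribution. We say that $q$ is *estimable of order $k$* if there is a statistic $\hat q$ such that
$$E_0[\hat q]=q\ \text{ throughout the model},\qquad \hat q=O_*(m^{-k/2}).$$
Here $\hat q$ must be computed from calibrated quantities and from a number of auxiliary blocks that is bounded in terms of $n$. Jensen's inequality then gives $q=O_*(m^{-k/2})$.

**Lemma 2:**

1. A calibrated number of size $O_*(m^{-k/2})$ is estimable of order $k$.
2. If $f$ is calibrated and $f(z)=O_*(1)$, then $E_0[f(z)]$ is estimable of order $0$. It is estimable of order $1$ if also $E_0[f(z)]=O_*(m^{-1/2})$.
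3. A product of estimable quantities of orders $k$ and $l$ is estimable of order $k+l$.
4. A sum of $O(J)$ estimable quantities of order $k$, with uniform bounds, is estimable of order $k$.

*Proof:* In 1, the number estimates itself. In 2, average $f$ over one auxiliary block and apply (3.1). In 3, evaluate the two statistics on disjoint sets of blocks and multiply them. They are conditionally independent, so the product is unbiased. In 4, add the statistics, which may all use the same blocks. ∎

These rules turn a polynomial expression into an explicit statistic: in every monomial, each unknown mean is replaced by its average over a different block.

## IV. EXACT DECORRELATION

A calibrated real function $\hat g$ is called *null* if $\hat g(z)=O_*(1)$ and $E_0[\hat g(z)]$ is estimable of order $2$. The zero function is null, and Section V supplies others.

Given null functions $\hat g_{ab}$, $a\ne b$, define a matrix function $\Phi(z)$ by
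$$\Phi_{ab}=\begin{cases}\widehat F_{aa},&a=b,\\ \widehat F_{ab}+\hat g_{ab},&a<b,\\ \lambda_b^{-1}\,(z_az_b+\hat g_{ab}-\lambda_a\Phi_{ba}),&a>b,\end{cases}\tag{4.1}$$
and put $\Theta=E_0[\Phi(z)]$. From now on, a sum over $\tau$ without limits runs over the main block. Let $\Gamma_\tau$ be calibrated operators on matrices such that
$$\sum_\tau\Gamma_\tau=0,\qquad \max_\tau\|\Gamma_\tau\|=O\big((Nm)^{-1/2}\big),\tag{4.2}$$
with a nonrandom bound. They will be zero in batch estimation. Define the one-step update
$$U=I-\frac1N\sum_\tau\Phi(z(\tau))-\sum_\tau\Gamma_\tau F(z(\tau)).$$
By (4.2), $U=I-\Theta-Z$, where
$$Z=\frac1N\sum_\tau\{\Phi(z(\tau))-\Theta\}+\sum_\tau\Gamma_\tau\{F(z(\tau))-E_0[F(z)]\}.\tag{4.3}$$

**Theorem 1:** There is a lower triangular matrix $\widehat T$, computed from calibrated quantities and $r=r(n)$ auxiliary blocks, such that
$$\widetilde W=\widehat T\,U\,W_{\rm p}\tag{4.4}$$
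has the following properties. Throughout the model, its output $y=\widetilde Wx$ on a fresh observation satisfies $E_0[y_ay_b]=0$ for $a\ne b$. Moreover,
$$\widetilde WA-I=-Z+O_*(1/m).\tag{4.5}$$

*Proof:* We have $E_0[F(z)]=K\Delta+O(\|\Delta\|^2)$, so (3.4) gives $E_0[\widehat F(z)]=\Delta+O_*(1/m)$. For $a\ne b$, we also have $E_0[\hat g_{ab}(z)]=O_*(1/m)$ and
$$C_{ab}=\sigma_b^2\Delta_{ab}+\sigma_a^2\Delta_{ba}+O_*(1/m).$$
Substitution in (4.1) yields
$$\Theta=\Delta+O_*(1/m).\tag{4.6}$$
By Lemma 2, the entries of $\Theta$ and of $C-\Lambda$ are therefore estimable of order $1$.

Consider $M=E_0[UCU^\top]$, the output covariance before $\widehat T$ is applied. Since $E_0[Z]=0$,
$$\begin{aligned}M={}&(C-\Theta\Lambda-\Lambda\Theta^\top)\\&-\Theta(C-\Lambda)-(C-\Lambda)\Theta^\top+\Theta C\Theta^\top+E_0[ZCZ^\top].\end{aligned}\tag{4.7}$$
Different times in (4.3) are conditionally independent. Each entry of $E_0[ZCZ^\top]$ is thus a sum of boundedly many terms
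$$w\,C_{cd}\,\big(E_0[fh]-E_0[f]E_0[h]\big),\tag{4.8}$$
where $f,h$ are entries of $\Phi(z)$ or $F(z)$. The coefficient $w$ is a sum over $\tau$ of products of two weights, each weight being $1/N$ or an entry of $\Gamma_\tau$. So $w$ is calibrated and is $O(1/m)$. By Lemma 2, the whole second line of (4.7) is estimable of order $2$.

For $a>b$, definition (4.1) gives the exact relation
$$(C-\Theta\Lambda-\Lambda\Theta^\top)_{ab}=-E_0[\hat g_{ab}(z)].$$
Since $M$ is symmetric, all its off-diagonal entries are estimable of order $2$. Its diagonal entries are such that $M_{aa}-\lambda_a$ is estimable of order $1$.

We now orthogonalize without dividing by an unknown quantity. For $a\ge2$, let $M_{(a)}$ be the leading submatrix of $M$ of size $a-1$, and put
$$\pi_a=\lambda_1\cdots\lambda_{a-1},\qquad d_a=\det M_{(a)}/\pi_a.$$
Define a lower triangular $T$ by $T_{11}=1$ and
$$\begin{aligned}T_{aa}&=d_a(2-d_a)=1-(1-d_a)^2,\\ (T_{a1},\dots,T_{a,a-1})&=-\frac{2-d_a}{\pi_a}\,(M_{a1},\dots,M_{a,a-1})\,\mathrm{adj}\,M_{(a)},\end{aligned}\tag{4.9}$$
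where adj denotes the adjugate. Because $(\mathrm{adj}\,M_{(a)})M_{(a)}=\pi_ad_aI$, we have $(TM)_{ab}=0$ for $b<a$. Thus $TMT^\top$ is both upper triangular and symmetric, and so it is diagonal.

Expanding the determinant around $\Lambda$ shows that $1-d_a$ is estimable of order $1$. By (4.9) and Lemma 2, every entry of $T-I$ is then estimable of order $2$. Let $\widehat T-I$ consist of the corresponding statistics, with disjoint sets of auxiliary blocks for different rows. The number of blocks needed depends only on $n$, and
$$E_0[\widehat T]=T,\qquad \widehat T=I+O_*(1/m).$$

The rows of $\widehat T$, the matrix $U$, and the fresh $z$ are conditionally independent. Hence, for $a\ne b$,
$$E_0[y_ay_b]=\sum_{c,d}E_0[\widehat T_{ac}]\,E_0[\widehat T_{bd}]\,M_{cd}=(TMT^\top)_{ab}=0.$$

Finally, $Z=O_*(m^{-1/2})$ by (3.1). Multiplying out $\widetilde WA=\widehat T(I-\Theta-Z)(I+\Delta)$ and using (4.6) gives (4.5). ∎

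With $\hat g=0$, the last line of (4.1) is the linearized whitening constraint. Nonzero null functions are needed to escape this constraint in batch estimation.

## V. NULL ESTIMATING FUNCTIONS

For $u\in\mathbb R^n$, put $e_u=e^{\mathrm iu^\top z}$ and
$$H(u)=E_0[e_u]\,E_0[zz^\top e_u]-E_0[ze_u]\,E_0[ze_u]^\top .$$
Given the pilot, $e_u$ is a product of functions of the individual sources. Therefore,
$$E_0[e_u]\,E_0[s_as_be_u]=E_0[s_ae_u]\,E_0[s_be_u]\qquad(a\ne b).$$
It follows that $H(u)$, like $C$, has the form $(I+\Delta)D(I+\Delta)^\top$ with $D$ diagonal, as observed in [17]. Since $I+\Delta$ is nonsingular and diagonal matrices commute,
$$H(u)\,(\mathrm{adj}\,C)\,H(v)-H(v)\,(\mathrm{adj}\,C)\,H(u)=0\tag{5.1}$$
throughout the model, whatever the error of the pilot.

Fix $a<b$, and let each of $u,v$ be a rational multiple of the $a$th or the $b$th coordinate vector. Let the vector $\xi(z)$ list the entries of $zz^\top$ and of $e_w$, $ze_w$, $zz^\top e_w$ for $w=u,v$. The $(a,b)$ entry of (5.1) reads $P(\theta)=0$, where $\theta=E_0[\xi(z)]$ and $P$ is a polynomial of degree $n+3$ that does not depend on $u,v$.

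Let $\hat\theta$ be the average of $\xi$ over the first calibration block, and let $\theta^\circ=E[\xi(s)]$. Define
$$\hat\zeta(z)=P(\hat\theta)+\nabla P(\hat\theta)\cdot\{\xi(z)-\hat\theta\},\qquad \zeta(s)=\nabla P(\theta^\circ)\cdot\{\xi(s)-\theta^\circ\}.$$
Let $\zeta_1,\zeta_2,\dots$ list $s_1,\dots,s_n$ and the real and imaginary parts of all these $\zeta$, in such an order that the frequencies in $\zeta_j$ have length at most $j$. Let $\hat\zeta_j$ be the corresponding calibrated functions, with $z_c$ in place of $s_c$. Denote by $\mathcal N$ the closed span of the $\zeta_j$ in $L^2$, and by $\Pi$ the orthogonal projection onto $\mathcal N$. Every element of $\mathcal N$ has mean zero.

**Lemma 3:** Uniformly in $j\le J$, the function $\hat\zeta_j$ is null, and $\hat\zeta_j(z)-\zeta_j(s)=O_*(m^{-1/2})$.

*Proof:* This is clear for $z_c$, whose conditional mean is zero. In the other cases,
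$$|\xi(z)-\xi(s)|=O\big(J\|\Delta\|(1+|s|)^3\big).$$
Hence $\theta$ and $\hat\theta$ are within $O_*(m^{-1/2})$ of $\theta^\circ$, which is bounded uniformly in $u,v$. Since $P(\theta^\circ)=0$, the second assertion follows, and so does $\hat\zeta(z)=O_*(1)$.

Since $P(\theta)=0$,
$$E_0[\hat\zeta(z)]=P(\hat\theta)+\nabla P(\hat\theta)\cdot(\theta-\hat\theta)-P(\theta).$$
The right-hand side is a polynomial in $\theta-\hat\theta$ without constant or linear terms. Its coefficients are calibrated and are $O_*(1)$. The real and imaginary parts of the entries of $\theta-\hat\theta$ are estimable of order $1$, so Lemma 2 applies. ∎

For a function $\hat f$ that is determined by the end of the first calibration block, put $\widehat\Pi\hat f=\sum_{j\le J}\hat c_j\hat\zeta_j$. Here $\hat c$ is a measurable minimizer, over $|c|\le J$, of the average of $(\hat f-\sum_{j\le J}c_j\hat\zeta_j)^2$ on the second calibration block.

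**Lemma 4:** Let $\hat f(z)-f(s)=O_*(m^{-1/2})$, where $f$ is fixed and has all moments. Then $\widehat\Pi\hat f$ is null, and $\|(\widehat\Pi\hat f)(z)-(\Pi f)(s)\|_2\to0$.

*Proof:* The first assertion follows from Lemmas 2 and 3. For the second, put
$$R(c)=\Big\|f-\sum_{j\le J}c_j\zeta_j\Big\|_2^2=\|f-\Pi f\|_2^2+\Big\|\Pi f-\sum_{j\le J}c_j\zeta_j\Big\|_2^2 .$$
By Lemma 3 and (3.1), each entry of the empirical Gram matrix of $\hat f,\hat\zeta_1,\dots,\hat\zeta_J$ is within $O_*(m^{-1/2})$ of the corresponding entry for $f,\zeta_1,\dots,\zeta_J$ in $L^2$. The supremum over $|c|\le J$ of the difference between the empirical criterion and $R(c)$ is therefore $O_*(m^{-1/2})$.

Since $\min_{|c|\le J}R(c)\to\|f-\Pi f\|_2^2$, the mean $E[R(\hat c)]$ has the same limit. Thus $\sum\hat c_j\zeta_j(s)\to\Pi f(s)$ in $L^2$. Replacing $\zeta_j(s)$ by $\hat\zeta_j(z)$ changes the sum by $O_*(m^{-1/2})$. ∎

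It remains to show that $\mathcal N$ is large. Fix $a\ne b$. Let $\mathcal E$ be the space of functions
$$f(s)=\psi(s_a)s_b+\chi(s_b)s_a,$$
where $\psi,\chi$ are $C^1$ and are polynomially bounded together with their derivatives. We call $f$ *centered* if $E[\psi(s_a)]=E[\chi(s_b)]=0$. Put
$$\alpha(f)=\sigma_a^{-2}E[s_a\,\partial f/\partial s_b],\qquad \beta(f)=\sigma_b^{-2}E[s_b\,\partial f/\partial s_a].$$
Direct calculation from (2.4) shows that the pair $(\alpha,\beta)$ equals
$$(0,\sigma_b^{-2})\ \text{ for }F^*_{ab},\qquad(\sigma_a^{-2},0)\ \text{ for }F^*_{ba},\qquad(1,1)\ \text{ for }s_as_b.\tag{5.2}$$

**Lemma 5:** Suppose Assumption R holds. Let $f\in\mathcal E$ satisfy $\alpha(f)=\beta(f)=0$. If Condition B holds, or if $f,\varphi_a,\varphi_b$ are polynomials, then $f\in\mathcal N$.

*Proof:* We may take $a<b$ and work with complex linear spans. Define a bilinear map on $\mathcal E$ by
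$$\begin{aligned}[f,h]={}&\{\beta(h)-\alpha(h)\}f-\{\beta(f)-\alpha(f)\}h\\&-\{\alpha(f)\beta(h)-\alpha(h)\beta(f)\}s_as_b.\end{aligned}\tag{5.3}$$

We first calculate $\zeta$. Suppose that $u$ is $\omega$ times the $a$th coordinate vector. The derivative of $H_{ab}(u)$ at $\theta^\circ$, in the direction $\xi(s)-\theta^\circ$, is
$$f_u=\psi_\omega(s_a)s_b,\qquad \psi_\omega(s_a)=\{\kappa_a(\omega)s_a+\mathrm i\kappa_a'(\omega)\}e^{\mathrm i\omega s_a}.\tag{5.4}$$
Here $E[\psi_\omega]=0$ and $E[\psi_\omega']=\kappa_a(\omega)^2$. At $\theta^\circ$ the matrix $H(u)$ is diagonal, with
$$H_{aa}(u)=E[s_a\psi_\omega]=\sigma_a^2\alpha(f_u),\qquad H_{bb}(u)=\kappa_a(\omega)^2\sigma_b^2=\sigma_b^2\beta(f_u).$$
For $u$ on the $b$th axis, interchange $a$ and $b$ in (5.4). The relations $H_{aa}=\sigma_a^2\alpha(f_u)$ and $H_{bb}=\sigma_b^2\beta(f_u)$ still hold.

The derivative of $(H(u)C^{-1}H(v))_{ab}$ in the same direction is therefore
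$$\beta(f_v)f_u+\alpha(f_u)f_v-\alpha(f_u)\beta(f_v)s_as_b.$$
Subtract the same expression with $u$ and $v$ interchanged. The derivative of the factor $\det C$ in (5.1) contributes nothing, since it multiplies zero. We obtain
$$\zeta=\sigma_1^2\cdots\sigma_n^2\,[f_u,f_v].\tag{5.5}$$

Appendix B shows that, under Condition B, every $\psi$ of mean zero is a limit of linear combinations of the $\psi_\omega$, $\omega\in\mathbb Q$, with both the functions and their derivatives converging in $L^2$. It shows the same for polynomial $\psi$ without Condition B. The map (5.3) is continuous for this convergence. Hence $[f,h]\in\mathcal N$ for all centered $f,h\in\mathcal E$ under Condition B, and for all centered polynomials $f,h\in\mathcal E$ in general.

Any element of $\mathcal E$ can be centered by subtracting multiples of $s_a$ and $s_b$. These lie in $\mathcal N$ and do not change $\alpha$ or $\beta$. So we may assume that the given $f$ is centered, and we take for $h$ the centered version of $F^*_{ab}$. By (5.2), $[f,h]=\sigma_b^{-2}f$. ∎

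## VI. EXACT SUPEREFFICIENCY OF BATCH ESTIMATORS

Take
$$m=\lceil t^{3/4}\rceil,\qquad W_{\rm p}=W_m,\qquad N=t-(r+3)m,\qquad\Gamma_\tau=0.$$
Choose $t_0=t_0(n)$ so that $N\ge m\ge2$ for all $t\ge t_0$. Lemma 1 gives the required accuracy of the pilot. Let $\widetilde W_t$ be the estimator (4.4) with
$$\hat g_{ab}=0\quad(a<b),\qquad \hat g_{ab}=\widehat\Pi\big(\lambda_b\widehat F_{ab}+\lambda_a\widehat F_{ba}-z_az_b\big)\quad(a>b).$$

**Theorem 2:** For every distribution in the model and every $t\ge t_0$, we have $V^t_{ab}=0$ for $a\ne b$. Under Assumption R, $E\|\widetilde W_t-W\|^2=O(1/t)$. If, in addition, Condition B holds or the $\varphi_a$ are polynomials, then
$$E\|\widetilde W_t-W_t\|^2=o(1/t).$$

*Proof:* Exactness follows from Theorem 1 and Lemma 4. Put
$$g_{ab}=\sigma_b^2F^*_{ab}+\sigma_a^2F^*_{ba}-s_as_b.\tag{6.1}$$
By (3.4) and Lemma 4, $\Phi(z)\to\Psi(s)$ in $L^2$, where
$$\Psi_{ab}=F^*_{ab}\quad(a\le b),\qquad\Psi_{ab}=F^*_{ab}-\sigma_b^{-2}(1-\Pi)g_{ab}\quad(a>b).$$
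Since $E[\Psi]=0$, conditional independence gives
$$E\Big\|Z-\frac1N\sum_\tau\Psi(s(\tau))\Big\|^2\le\frac1N\,E\|\Phi(z)-\Psi(s)\|^2=o(1/t).$$
The averages of $\Psi$ over the main block and over all $t$ observations differ in mean square by $(1/N-1/t)E\|\Psi\|^2=o(1/t)$. The remainder in (4.5) is $O_*(t^{-3/4})$. Therefore,
$$E\Big\|\widetilde W_tA-I+\frac1t\sum_{\tau\le t}\Psi(s(\tau))\Big\|^2=o(1/t),\tag{6.2}$$
which proves the bound $O(1/t)$.

By (5.2), $\alpha(g_{ab})=\beta(g_{ab})=0$. Under either additional hypothesis, Lemma 5 gives $g_{ab}\in\mathcal N$, so that $\Psi=F^*$. Comparing (6.2) with (3.2) completes the proof. ∎

Null functions can also remove the inefficiency caused by a poor choice of the $\varphi_a$. Let $W_t^\sharp$ be the estimator (4.4) with
$$\hat g_{ab}=-\widehat\Pi\widehat F_{ab}\quad(a<b),\qquad \hat g_{ab}=-\widehat\Pi(z_az_b)\quad(a>b).$$

**Theorem 3:** The estimator $W^\sharp_t$ also has $V^t_{ab}=0$ for $a\ne b$ and $t\ge t_0$, throughout the model. Under Assumption R and Condition B, the limit
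$$v_{ab}=\lim_{t\to\infty}t\,E[(W_t^\sharp A)_{ab}^2],\qquad a\neq b,$$
exists. It satisfies $v_{ab}\le E[(F^\dagger_{ab})^2]$ whenever $F^\dagger_{ab}$ is given by (2.4) for any nonlinearities with the same smoothness and normalization and a nonzero denominator.

If $s_a,s_b$ have absolutely continuous densities with finite Fisher informations $\mathcal I_a,\mathcal I_b$ for location, then
$$v_{ab}=\frac{\mathcal I_b\sigma_a^2}{\mathcal I_a\mathcal I_b\sigma_a^2\sigma_b^2-1},\tag{6.3}$$
which is the Cramér–Rao bound for known densities (see [16]).

*Proof:* Exactness and (6.2) follow as before. The limit of $\Phi$ now has $\Psi_{ab}=(1-\Pi)F^*_{ab}$ for $a<b$. For $a>b$, since $g_{ab}\in\mathcal N$,
$$\Psi_{ab}=\sigma_b^{-2}(1-\Pi)(s_as_b-\sigma_a^2F^*_{ba})=(1-\Pi)F^*_{ab}$$
as well. Thus $v_{ab}=\|(1-\Pi)F^*_{ab}\|_2^2$. By (5.2) and Lemma 5, $F^*_{ab}-F^\dagger_{ab}\in\mathcal N$. Hence $\Psi_{ab}=(1-\Pi)F^\dagger_{ab}$, which gives the inequality.

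Let $\varphi_a^\circ,\varphi_b^\circ$ be the negative logarithmic derivatives of the densities. Let $F^\circ_{ab}$ be (2.4) with these functions and with $\mathcal I_a,\mathcal I_b$ in place of $k_a,k_b$. Its denominator is positive. Indeed, $\mathcal I_a\sigma_a^2\ge1$, with equality only for a Gaussian source. Two Gaussian sources would give $k_a\sigma_a^2=k_b\sigma_b^2=1$, and hence a singular $K$.

Integration by parts, justified by a cutoff, gives $E[\psi']=E[\psi\varphi_a^\circ]$ for every $\psi$ allowed in $\mathcal E$. Approximate $\varphi_a^\circ$ in $L^2$ by smooth compactly supported functions $\psi$, rescaled so that $E[s_a\psi]=1$. Then $E[\psi']\to\mathcal I_a$. Doing the same for $b$, we obtain $F^\dagger_{ab}\to F^\circ_{ab}$ in $L^2$. Therefore, $\Psi_{ab}=(1-\Pi)F^\circ_{ab}$.

Finally, for every $j$,
$$E[\varphi_a^\circ(s_a)s_b\,\zeta_j]=E[s_b\,\partial\zeta_j/\partial s_a]=0.$$
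For the $\zeta_j$ attached to the pair $\{a,b\}$, this follows from (5.5), because $\alpha$ and $\beta$ both vanish on (5.3). Every other $\zeta_j$ omits $s_a$ or $s_b$. The same argument applies with $a,b$ interchanged, so $\Pi F^\circ_{ab}=0$. Evaluating $E[(F^\circ_{ab})^2]$ gives (6.3). ∎

## VII. EXACT SUPEREFFICIENCY IN ON-LINE LEARNING

The learning rule (2.2) runs unchanged and supplies the pilots. Put
$$m=\lceil\eta^{-3/4}\rceil,\qquad L=\lceil J/\eta\rceil .$$
The length $L$ is of the same order as the time in which (2.2) reduces an initial error to its noise level $\sqrt\eta$. Choose $\eta_0=\eta_0(n)<1$ so that $(r+2)m\le L/2$ and $\eta J\le1$ for all $\eta\le\eta_0$.

At each time $lL$, $l=0,1,\dots$, we open a *run* with pilot $W_{\rm p}=W_{lL}$. The next $(r+2)m$ observations form its calibration and auxiliary blocks. All further observations up to the current time $t$ form its main block. The run supplies the output for $(l+1)L\le t<(l+2)L$ and is then discarded. Whenever it supplies the output, $L/2\le N\le2L$.

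The output $\widetilde W_t$ is (4.4) with $\hat g=0$ and
$$\Omega_\tau=\eta(1-\eta\widehat K)^{t-\tau},\qquad \Gamma_\tau=\Omega_\tau-\frac1N\sum_{\tau'}\Omega_{\tau'}.\tag{7.1}$$

**Theorem 4:** For every distribution in the model, every $\eta\le\eta_0$ and every $t\ge L$, we have $V^t_{ab}=0$ for $a\ne b$. The number of stored reals and the number of operations per step are bounded in terms of $n$. Under Assumption R,
$$\sup_{t\ge t_\eta+2L}E\|\widetilde W_t-W_t\|^2=O\Big(\frac{\eta}{\log(1/\eta)}\Big).$$

*Proof:* The operator $1-\eta\widehat K$ is a contraction, so $\|\Gamma_\tau\|\le2\eta$. Since $Nm\eta^2\to0$, (4.2) holds, and Theorem 1 gives exactness.

At most two runs are open at a time. By (4.7)–(4.9), the auxiliary blocks enter only through their averages of the entries of $zz^\top$, of $\Phi$ and $F$, and of products of two entries of $\Phi,F$. These averages do not depend on $t$. Apart from calibrated quantities, one needs only
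$$N,\quad\sum_\tau\Phi(z(\tau)),\quad\sum_\tau F(z(\tau)),\quad\sum_\tau\Omega_\tau F(z(\tau)),\quad\sum_\tau\Omega_\tau,\quad\sum_\tau\Omega_\tau\otimes\Omega_\tau .$$
Each of these obeys a first-order recursion in $t$. This proves the claim on storage and work.

Now let $t\ge t_\eta+2L$. The pilot in use was taken after time $t_\eta$, so Lemma 1 gives $\Delta=O_*(m^{-1/2})$. This and all the following bounds are uniform in $t$. By (3.4), $\Phi(z)$ is bounded in $L^2$. The first sum in (4.3) therefore has mean square $O(1/N)=O(\eta/J)$.

Let $\Omega^\circ_\tau,\Gamma^\circ_\tau$ be (7.1) with $K$ in place of $\widehat K$. For small $\eta$, the operator $1-\eta K$ is also a contraction, and telescoping the powers gives
$$\|\Gamma_\tau-\Gamma^\circ_\tau\|\le2N\eta^2\|\widehat K-K\|=O_*(\eta m^{-1/2}).$$
Also $F(z)-E_0[F(z)]-F(s)=O_*(m^{-1/2})$. By (3.1), the second sum in (4.3) thus differs by $O_*(\sqrt{\eta/m})$ from
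$$\sum_\tau\Gamma_\tau^\circ F(s(\tau))=\sum_\tau\Omega_\tau^\circ F(s(\tau))-\Big(\sum_\tau\Omega^\circ_\tau\Big)\frac1N\sum_\tau F(s(\tau)).$$
The last term has mean square $O(1/N)$, because $\|\sum_\tau\Omega_\tau^\circ\|\le\|K^{-1}\|$. Extending the first sum on the right to all $\tau\le t$ changes it in mean square by $O(\eta e^{-c_1\eta N})=O(\eta/J)$, where $c_1>0$ is the least eigenvalue of $K$.

The remainder in (4.5) is $O_*(\eta^{3/4})$. Collecting these bounds,
$$E\Big\|\widetilde W_tA-I+\eta\sum_{\tau\le t}(1-\eta K)^{t-\tau}F(s(\tau))\Big\|^2=O(\eta/J).$$
Comparison with (3.3) proves the theorem. ∎

## VIII. CONDITION A AND SKEWED SOURCES

The proof of Lemma 2 in [2] sets the mean of the relative error to zero and keeps only the last sum in (2.1). The linear term of (3.2) does have mean zero, but its remainder is of order $1/t$. For symmetric sources and odd nonlinearities, sign symmetry provides a cancellation. The following example shows that Condition A alone does not.

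**Theorem 5:** Let $n=2$ and $\varphi_a(y)=y^2-1$. Let the sources have a common distribution with $E[s_a^2]=E[s_a^3]=1$, and put $\mu_4=E[s_a^4]$. Choose $\mathcal W$ as in Assumption R. Then Condition A holds and $\mu_4>1$, but the usual batch estimator has
$$V^t_{12}=\frac{2(\mu_4-1)}t+O(t^{-3/2}).$$

*Proof:* Condition A and the normalization are immediate. The equality $\mu_4=1$ would force $s_a=\pm1$ with equal probabilities, which contradicts $E[s_a^3]=1$. Here $k_a=0$ and $\nu_a=2$, so $K$ is invertible and
$$F^*_{12}=(s_2^2-1)s_1,\qquad F^*_{21}=(s_1^2-1)s_2,\qquad F^*_{aa}=(s_a^3-s_a-1)/3.$$
We have
$$E[F_{12}((I+X)s)]=X_{21}+2X_{11}X_{21}+X_{12}^2+O(\|X\|^3).$$
The derivative of $F_{12}((I+X)s)$ at $X=0$ is the linear form
$$D_s(X)=2s_1s_2(X_{11}s_1+X_{12}s_2)+(s_1^2-1)(X_{21}s_1+X_{22}s_2).$$

Now let $X=W_tA-I$. The empirical estimating function is a cubic polynomial, and its coefficients differ from their means by $O(t^{-1/2})$ in every $L^p$. Take expectations in the $(1,2)$ estimating equation, and use (3.2) in the second-order terms. The exceptional event in Lemma 1 is negligible by Hölder's inequality. This gives
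$$0=E[X_{21}]+\frac1t\Big\{2E[F^*_{11}F^*_{21}]+E[(F^*_{12})^2]-E[D_s(F^*(s))]\Big\}+O(t^{-3/2}).$$
The three expectations in braces are $0$, $\mu_4-1$ and $2(\mu_4-1)$. Hence $E[X_{21}]=(\mu_4-1)/t+O(t^{-3/2})$, and the same calculation applies to $E[X_{12}]$. The last sum in (2.1) is $O(t^{-3/2})$, because $E[F^*_{11}F^*_{21}]=E[F^*_{12}F^*_{22}]=0$. ∎

For standardized gamma sources of shape $4$, this gives $V^t_{12}\sim7/t$. The estimator of Theorem 2 has the same first-order error for these sources, and it has $V^t_{12}=0$.

## IX. CONCLUSIONS

The covariance of two separated signals can be reduced from the orders $1/t^2$ and $\eta^2$ to exactly zero, without a centering or symmetry condition. In on-line learning, the first-order behavior of the natural gradient rule is preserved. In batch estimation, exact decorrelation is compatible with the Cramér–Rao bound under Condition B.

The accuracy statements are local, as in [2]. The number of auxiliary blocks has not been optimized, so $t_0$ and $1/\eta_0$ are large. We have not determined whether Condition B can be dropped from the last assertion of Theorem 2 for nonpolynomial nonlinearities.

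## APPENDIX A
### PROOF OF LEMMA 1

Put $Q=WW_0^{-1}$. In the coordinates $X=W'A-I$, the set $\mathcal W$ is the ellipsoid $\mathcal X=\{X:\|XQ+Q-I\|\le\rho\}$. It contains $\{\|XQ\|\le\rho/2\}$ and is contained in $\{\|X\|\le3\rho\}$. Below, $c_2,c_3,c_4$ are positive constants.

*Batch estimation.* Let $\bar F(X)=E[F((I+X)s)]$, and let $\bar F_t(X)$ be its empirical version. Choose $\rho_0$ so small that, on $\mathcal X$, we have $\|\bar F(X)\|\ge c_2\|X\|$ and the derivative $\bar F'(X)$ has a bounded inverse. Put
$$S=\sup_{\mathcal X}\big(\|\bar F_t-\bar F\|+\|\bar F_t'-\bar F'\|\big).$$
Apply (3.1) at each $X$ to the derivatives of order at most two, and integrate over $\mathcal X$. The Sobolev embedding $W^{2,p}(\mathcal X)\subset C^1(\mathcal X)$, valid for $p>n^2$, then gives $\|S\|_p=O(t^{-1/2})$ for every $p$.

The minimizer $X_t$ satisfies
$$c_2\|X_t\|\le\|\bar F_t(X_t)\|+S\le\|\bar F_t(0)\|+S\le2S.$$
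If $S\le c_3$, with $c_3$ small, then $X_t$ is an interior point and $\bar F_t'(X_t)$ is invertible. The gradient of $\|\bar F_t\|^2$ vanishes there, so $\bar F_t(X_t)=0$. Taylor's formula now gives
$$X_t+K^{-1}\bar F_t(0)=O(S^2).$$
This bound also holds when $S>c_3$, because the left-hand side is always $O(S)$. This proves (3.2). The probability that $S>c_3$ is $O(t^{-p})$ for every $p$, by Markov's inequality.

*On-line learning.* Use the norm $|X|=\|XQ\|$ and its inner product. Put
$$G(X,s)=F((I+X)s)(I+X),\qquad \bar G(X)=E[G(X,s)]=KX+O(\|X\|^2).$$
Then $X_t$ is the projection onto $\mathcal X$ of $Y_t=X_{t-1}-\eta G(X_{t-1},s(t))$, and $|X_t|\le|Y_t|$. Since $K$ is positive definite and $\|Q-I\|\le\rho/2$, we can choose $\rho_0$ so that $\langle\bar G(X),X\rangle\ge c_4|X|^2$ on $\mathcal X$. For an integer $p\ge1$, expansion of the power gives
$$\begin{aligned}E\big[|Y_t|^{2p}\mid X_{t-1}=X\big]&\le(1-2pc_4\eta)|X|^{2p}+O\Big(\sum_{j=2}^{2p}\eta^j|X|^{2p-j}\Big)\\&\le(1-c_4\eta)|X|^{2p}+O(\eta^{p+1}).\end{aligned}$$
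The second step uses $\eta^j\le\eta\cdot\eta^{j/2}$ and Young's inequality. By iteration, $X_t$ and $Y_t$ are $O(\sqrt\eta)$ in every $L^p$, uniformly in $t\ge t_\eta/2$.

For $t>t_\eta/2+1$, write
$$X_t=(1-\eta K)X_{t-1}-\eta F(s(t))-\eta R_t+R_t',$$
where
$$\begin{aligned}R_t&=G(X_{t-1},s(t))-\bar G(X_{t-1})-F(s(t)),\\ R_t'&=X_t-Y_t-\eta\{\bar G(X_{t-1})-KX_{t-1}\}.\end{aligned}$$
The $R_t$ are martingale differences with $\|R_t\|_2=O(\sqrt\eta)$. The projection acts only when $|Y_t|>\rho/2$, and it moves $Y_t$ by at most $|Y_t|$. Hence $|X_t-Y_t|=O(|Y_t|^4)$, and $\|R_t'\|_2=O(\eta^2)$.

Solve the recursion from time $\lceil t_\eta/2\rceil+1$ to a time $t\ge t_\eta$. In $L^2$, the terms $\eta R_t$ contribute $O(\eta\cdot\eta^{1/2}\cdot\eta^{-1/2})$, and the terms $R'_t$ contribute $O(\eta^2\cdot\eta^{-1})$. The initial value and the earlier part of the sum in (3.3) are smaller than any power of $\eta$. This proves (3.3). ∎

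## APPENDIX B
### COMPLETENESS OF THE FUNCTIONS $\psi_\omega$

We drop the index $a$. Let $\psi$ be $C^1$ and polynomially bounded together with $\psi'$, with $E[\psi(s)]=0$. Consider a functional
$$\ell(f)=E[h_0(s)f(s)+h_1(s)f'(s)],\qquad h_0,h_1\in L^2,$$
that vanishes on $\psi_\omega$ for all rational $\omega$. By the Hahn–Banach theorem in $L^2\times L^2$, it suffices to show that $\ell(\psi)=0$.

Put $\gamma(\omega)=\ell(e^{\mathrm i\omega\,\cdot})$. Both $\gamma$ and $\kappa$ are smooth, since all moments are finite. From (5.4),
$$\ell(\psi_\omega)=\mathrm i\{\kappa'(\omega)\gamma(\omega)-\kappa(\omega)\gamma'(\omega)\}.$$
By continuity, this vanishes for all real $\omega$. Hence $\gamma/\kappa$ is constant on each interval where $\kappa\ne0$. Let $c_0$ be its value near the origin.

Differentiating $\gamma=c_0\kappa$ at the origin gives $\ell(f)=c_0E[f]$ for every polynomial $f$. This settles the case of polynomial $\psi$.

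Now assume Condition B. Each zero $\omega_0$ of $\kappa$ has some finite order $k$ and is therefore isolated. The constants on its two sides both equal $\gamma^{(k)}(\omega_0)/\kappa^{(k)}(\omega_0)$. Thus $\gamma=c_0\kappa$ on the whole line.

Fourier inversion and Fubini's theorem give $\ell(f)=c_0E[f]$ for all smooth compactly supported $f$. By cutting off and mollifying $\psi$, we obtain such functions with $f\to\psi$ and $f'\to\psi'$ in $L^2$. Hence $\ell(\psi)=c_0E[\psi]=0$. ∎
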